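# Inscribing Polytopes in the Hyperbola of Multiplicative Programming via Schnyder Woods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a convex function plus a product of $k$ positive convex functions reduces to a quasiconcave problem on the hyperbola $t_1t_2\cdots t_k=1$, $t>0$. We ask which polytopes can have all their vertices on this surface. For $k=3$ we prove that every combinatorial type of 3-polytope can. More generally, every 3-polytope has a realization in the positive orthant at whose vertices the product of the coordinates takes arbitrarily prescribed positive values. In contrast, no compact convex $C^2$ surface of positive curvature, and no bounded part of the hyperbola, carries all types. For $k\ge4$ some $k$-polytopes cannot be inscribed in the hyperbola, but all stacked ones can.

**Key words:** Multiplicative programming, inscribable polytope, Steiner's problem, Schnyder wood, outer approximation.

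## 1. Introduction

Let

$$\mathcal H=\Big\{t\in\mathbb R^k_+:\prod_{i=1}^k t_i=1\Big\},\qquad T=\Big\{t\in\mathbb R^k_+:\prod_{i=1}^k t_i\ge1\Big\}.$$

Let $f_0,\dots,f_k$ be convex functions, with $f_1,\dots,f_k$ positive on a compact convex set $G$. Extending work of Kuno *et al.* [13], Jaumard, Meyer and Tuy [12] showed that minimizing $f_0+f_1\cdots f_k$ over $G$ is equivalent to

$$(QCM)\qquad \min_{t\in T}\varphi(t),\qquad \varphi(t)=\min_{x\in G}\Big\{f_0(x)+\Big(\frac1k\sum_{i=1}^k t_if_i(x)\Big)^k\Big\}.$$

The optimal solutions of $(QCM)$ lie on $\mathcal H$. The algorithm of [12] works with cones generated by points of $\mathcal H$ and with polyhedra bounded by its tangent hyperplanes. For $k=2$ such points and tangents only form convex chains, while Example 14 of [12] shows that their combinatorics is harder to control for $k\ge3$. Does the hyperbola restrict this combinatorics at all?

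Call a polytope *inscribable* in a set $S$ if some combinatorially equivalent polytope has all its vertices in $S$. Call $S\subset\mathbb R^k$ *universal* if every $k$-polytope is inscribable in it. Our question is whether $\mathcal H$ is universal.

For quadrics in $\mathbb R^3$ the corresponding question was posed by Steiner in 1832. Steinitz [21] showed that the sphere is not universal, and Rivin [18] characterized the polytopes inscribable in it. Danciger *et al.* [3] treated the cylinder and the one-sheeted hyperboloid.

For other convex surfaces less is known. Schramm [20] proved that every 3-polytope can be realized with its *edges* tangent to any given smooth strictly convex body. Gonska and Padrol [9] found families of polytopes inscribable in every such body. Ivanov [11] obtained a universal convex surface by attaching to a ball one small flattened copy of each combinatorial type. Padrol and Ziegler [17] survey the subject. We know of no earlier example of a universal strictly convex algebraic surface.

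Our main result is that $\mathcal H$ is one when $k=3$. Its degree is the least possible, because strictly convex quadrics are projectively equivalent to parts of the sphere. In fact, the product of the coordinates can be given any positive values at the vertices.

The closest earlier work concerns orthogonal surfaces. Schnyder [19] assigned to the vertices of a plane triangulation integer vectors with constant coordinate sum. Bayer *et al.* [1] obtained simplicial polytopes by using generic vectors as exponents. The inscribability in $\mathcal H$ of *simplicial* 3-polytopes follows essentially by combining these two ideas, although we have not seen it stated. Schnyder's theory was extended to 3-connected plane graphs by Felsner [5, 6], Miller [15], and Felsner and Zickfeld [8]. These extensions give drawings and order embeddings. We need the vertices of each facet to be exactly coplanar while they stay on $\mathcal H$, and we must also handle polytopes without a triangular facet.

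Section 2 constructs integer exponents for the vertices and facets. Section 3 turns them into a polytope and draws consequences for multiplicative programs. Section 4 extends Steinitz's negative answer to all compact convex $C^2$ surfaces of positive curvature. Section 5 treats $k\ge4$.

## 2. Reduction to a System of Exponents

In this section and the next, $k=3$ and coordinate indices are taken modulo 3. Let $P$ be a 3-polytope and $\Gamma$ its graph. This is a simple 3-connected plane graph whose faces are the facets of $P$. In such a graph every face is bounded by a chordless cycle.

### 2.1. Choice of the Outer Face

LEMMA 1. *There is a face $Q$ with $|Q|\le5$ vertices that has $|Q|-3$ pairwise disjoint edges whose contraction leaves a simple 3-connected graph $\Gamma'$. Any triangular face may serve as $Q$.*

*Proof.* Assume that no face is a triangle. We use Tutte's triangle lemma ([22]; see [16, Lemma 8.7.7]), whose dual gives the following statement. If a vertex of degree 3 in a simple 3-connected graph with at least five vertices lies on no triangle, then one of any two edges at this vertex can be contracted so that the graph stays simple and 3-connected. In our plane graphs a triangle through a vertex of degree 3 is a face, since any two edges at that vertex lie on a common face, and faces have no chords.

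Let $n_3$ be the number of vertices of degree 3, and $d(F)$ the number of them on the face $F$. Euler's formula gives $\sum_v(\deg v-4)+\sum_F(|F|-4)=-8$. Hence $n_3\ge8+\sum_F(|F|-4)\ge 8$. Since $\sum_Fd(F)=3n_3$, some face $Q$ has $d(Q)>3(|Q|-4)$. It is a quadrilateral with $d(Q)\ge1$ or a pentagon with $d(Q)\ge4$.

In the first case, Tutte's lemma provides the required edge.

In the second case, write $Q=x_1\cdots x_5$ with $x_1,\dots,x_4$ of degree 3. By Tutte's lemma we can contract $x_5x_1$ or $x_1x_2$ to a vertex $z$. The vertex opposite $z$ in the resulting quadrilateral is $x_3$ or $x_4$. It has degree 3 and is not adjacent to $z$. Every triangular face of the new graph contains $z$, so this vertex lies on no triangle. A second application of the lemma completes the proof. ■

Draw $\Gamma$ with $Q$ as its outer face, and call the other faces *inner*. We identify the faces of $\Gamma$ with those of $\Gamma'$. In $\Gamma'$ the outer face is a triangle $a_1a_2a_3$, listed clockwise. All face cycles, including that of $Q$, will be traversed clockwise.

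### 2.2. Schnyder Woods

Attach to each $a_i$ a half-edge pointing into the outer face. We need the following standard facts.

THEOREM 2 (Felsner [5], [6, Chapter 2]). *Each edge of $\Gamma'$ can be given one or both directions, and each direction a color in $\{1,2,3\}$, with opposite directions colored differently, so that the following hold.*

(a) *Every vertex $v$ has exactly one outgoing edge $e_i(v)$ of each color $i$, and $e_1(v),e_2(v),e_3(v)$ occur in clockwise order. An edge entering $v$ in color $i$ lies in the closed clockwise sector from $e_{i+1}(v)$ to $e_{i-1}(v)$. The half-edge at $a_i$ is $e_i(a_i)$.*

(b) *Say that $v$ has label $i$ in an inner face if the angle of that face at $v$ lies in this sector. Around each inner face the labels form three nonempty runs, of 1's, 2's and 3's, in clockwise order.*

(c) *The edges of color $i$ lead from any vertex $v$ to $a_i$. The three paths from $v$ divide the inner faces into classes $R_1(v),R_2(v),R_3(v)$. An inner face containing $v$ belongs to $R_i(v)$ exactly when $v$ has label $i$ in it.*

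(d) *If $w$ is a vertex of a face in $R_i(v)$, then $R_i(w)\subseteq R_i(v)$. If an edge is directed from $v$ to $w$ in color $i$, then $R_i(v)\subsetneq R_i(w)$.*

(e) *The vectors $(|R_1(v)|,|R_2(v)|,|R_3(v)|)$ are pairwise distinct.*

Put $u_i(v)=2|R_i(v)|$, and let $W$ be twice the number of inner faces. Thus $u_1(v)+u_2(v)+u_3(v)=W$. Call an edge an *$i$-link* if both its ends have label $i$ in some inner face containing it.

LEMMA 3. (i) *Each inner face $F$ has a vector $c(F)$ of even integers at most $W$ such that, for $v\in F$, we have $u_i(v)=c_i(F)$ if $v$ has label $i$ in $F$, and $u_i(v)\le c_i(F)-2$ otherwise.*

(ii) *If $w$ follows $v$ on an inner face and both have label $i$ there, then $vw=e_{i+1}(v)=e_{i-1}(w)$. The $i$-links form disjoint paths, along which $u_{i+1}$ strictly increases and $u_{i-1}$ strictly decreases. The runs of label $i$ are edge-disjoint subpaths of these paths, where single vertices count as paths.*

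*Proof.* (i) Let $v$ have label $i$ in $F$, and set $c_i(F)=u_i(v)$. Since $F\in R_i(v)$, every $w\in F$ satisfies $R_i(w)\subseteq R_i(v)$. If $w$ also has label $i$, the reverse inclusion holds by symmetry. Otherwise $F\notin R_i(w)$, and the inclusion is strict.

(ii) The face lies to the right of the edge from $v$ to $w$. By (a), if this edge is outgoing at $v$ its color there is $i+1$, and if it is outgoing at $w$ its color there is $i-1$. If it had only one direction, the label at its head would equal its color, which is not $i$. So it has both directions.

Consequently each vertex has at most one successor and one predecessor along $i$-links. The monotonicity follows from (d) and excludes cycles. Finally, an $i$-link determines its face, namely the one to the right of its direction of color $i+1$. ■

By (b)–(d), $R_i(a_i)$ contains all inner faces, and $u_i(v)<W$ for $v\ne a_i$. Hence, in every inner face containing $a_i$, this vertex is the only one with label $i$. We give $a_i$ label $i$ in $Q$ as well, and set $c(Q)=(W,W,W)$.

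### 2.3. Restoring the Contracted Edges

We now return to $\Gamma$, keeping all the vectors $c(F)$. The ends of an edge contracted to $a_i$ receive label $i$ in all their faces. All other vertices keep their labels and their vectors $u(v)$. For $v\in F$, define the *gaps*

$$g_i(v,F)=c_i(F)-u_i(v),\qquad i=1,2,3.$$

PROPOSITION 4. *The ends of the contracted edges can be given integer vectors $u(v)$ with coordinate sum $W$ so that the following hold in $\Gamma$.*

(P1) *For $v\in F$, the gap $g_i(v,F)$ is zero if $v$ has label $i$ in $F$, and positive otherwise.*

(P2) *Around every face, including $Q$, the labels form nonempty runs of 1's, 2's and 3's in this order. Along a run of label $i$, $u_{i+1}$ strictly increases and $u_{i-1}$ strictly decreases.*

(P3) *The vectors $u(v)$ are pairwise distinct.*

(P4) *If distinct inner faces $F$ and $F'$ share an edge, then $c_i(F)<c_i(F')$ for some $i$.*

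(P5) *Let $pq$ be contracted to $a_i$, with $q$ following $p$ on $Q$, and let $A$ be the inner face containing $pq$. Then $g_{i-1}(p,A)=g_{i+1}(q,A)=1$, and all other nonzero gaps of $p$ and $q$ are at least 3.*

*Proof.* Consider an edge $pq$ as in (P5), say with $i=1$. In $\Gamma'$, list the neighbors of $a_1$ as $x_0=a_3,x_1,\dots,x_r=a_2$, so that the inner face $F_j$ contains $x_{j-1},a_1,x_j$ in clockwise order. Since $a_1$ is alone in its run, $x_j$ has label 2 in $F_j$ and label 3 in $F_{j+1}$ for $1\le j<r$. Lemma 3(i) and $u(a_1)=(W,0,0)$ give

$$2\le c_2(F_1)<\dots<c_2(F_r)\le W,\qquad W\ge c_3(F_1)>\dots>c_3(F_r)\ge2. \tag{1}$$

Let $A=F_h$. The inner faces at $p$ are $F_1,\dots,F_h$, and those at $q$ are $F_h,\dots,F_r$. Both vertices have degree at least 3, so $1<h<r$. Set

$$u(p)=\big(W,\;1-c_3(A),\;c_3(A)-1\big),\qquad u(q)=\big(W,\;c_2(A)-1,\;1-c_2(A)\big).$$

The numbers in (1) are even, so (P5) follows, and with it (P1). We have $u_2(p)<0<u_2(q)$ and $u_3(p)>0>u_3(q)$. Together with Lemma 3(ii), this gives (P2). Only $p$ and $q$ have first coordinate $W$, so (P3) follows from Theorem 2(e).

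For (P4), the common edge of $F$ and $F'$ is also an edge of $\Gamma'$. At an end $v$ where it is outgoing, the labels of $v$ in $F$ and $F'$ differ. If the label in $F$ is $i$, then $c_i(F)=u_i(v)<c_i(F')$ by Lemma 3(i). ■

## 3. Construction of the Polytope

Fix a number $\rho_v>0$ for each vertex $v$. We look for vertices $y^v$ and facet planes $t^F\cdot y=1$ of the form

$$y_i^v=e^{\alpha_i^v}\,s^{W/3-u_i(v)},\qquad t_i^F=e^{\beta_i^F}\,s^{c_i(F)-W/3}, \tag{2}$$

with $s>0$ small. The requirement $y_1^vy_2^vy_3^v=\rho_v$ becomes

$$\alpha_1^v+\alpha_2^v+\alpha_3^v=\log\rho_v, \tag{3}$$

and the incidence of a vertex $v$ with a face $F$ becomes

$$E_{vF}:=t^F\cdot y^v=\sum_{i=1}^3e^{\alpha_i^v+\beta_i^F}s^{g_i(v,F)}=1. \tag{4}$$

### 3.1. Coplanarity

As is customary in tropical geometry, we solve these equations at $s=0$ and then deform the solution. One adjustment is needed. For $p,q,A,i$ as in (P5), the four equations relating $p,q$ to $A,Q$ become dependent at $s=0$. For each contracted edge we therefore discard the equation $E_{qA}=1$ and impose instead

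$$\frac{E_{qA}E_{pQ}-E_{pA}E_{qQ}}{s}=0. \tag{5}$$

For $s>0$ the new system is equivalent to the old one. The constant terms in the numerator cancel, so the left side of (5) is a polynomial in $s$. By (P5), its value at $s=0$ is

$$e^{\beta_i^Q}\Big(e^{\alpha_{i+1}^q+\beta_{i+1}^A+\alpha_i^p}-e^{\alpha_{i-1}^p+\beta_{i-1}^A+\alpha_i^q}\Big).$$

At $s=0$ the system thus reduces to (3) and the linear equations

$$\alpha_i^v+\beta_i^F=0\qquad\text{for each retained pair $(v,F)$, with label $i$}, \tag{6}$$

$$\alpha_{i+1}^q+\beta_{i+1}^A+\alpha_i^p-\alpha_{i-1}^p-\beta_{i-1}^A-\alpha_i^q=0\qquad\text{for each contracted edge}. \tag{7}$$

LEMMA 5. *The left sides of (3), (6) and (7) are linearly independent.*

*Proof.* Consider a vanishing linear combination, with coefficients $\mu_v$ for (3) and $\lambda_{vF}$ for (6).

We first treat the vertices of $Q$. Let $pq$ be contracted to $a_i$. The unknowns $\alpha_{i+1}^p$ and $\alpha_{i-1}^q$ occur only in (3), so $\mu_p=\mu_q=0$. The unknown $\alpha_{i-1}^p$ then shows that the coefficient of (7) is zero. If $a_i$ does not come from a contraction, $\alpha_{i+1}^{a_i}$ occurs only in (3), so $\mu_{a_i}=0$.

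Now let $v\in Q$ have label $i$, and let $(v,F)$ be a retained pair with $F$ inner. The unknown $\beta_i^F$ occurs in no other equation (6), so $\lambda_{vF}=0$. The unknown $\alpha_i^v$ then gives $\lambda_{vQ}=0$.

Only vertices outside $Q$ remain. For each $i$, the coefficients of $\alpha_i^v$ and $\beta_i^F$ give

$$\sum_{F:\ v\text{ has label }i\text{ in }F}\lambda_{vF}=-\mu_v,\qquad \sum_{v:\ v\text{ has label }i\text{ in }F}\lambda_{vF}=0. \tag{8}$$

Each run of label $i$ lies in one maximal path of $i$-links. Hence (8) implies that the sum of the $\mu_v$ over any such path is zero.

Suppose that $\mu\neq0$, and choose $v$ with $\mu_v\ne0$ and $u_1(v)$ smallest. The maximal path of 2-links through $v$ contains another vertex $w$ with $\mu_w\ne0$. Since $u_1$ is strictly monotone on this path, it increases from $v$ towards $w$. By Lemma 3(ii), $e_1(v)$ is therefore a 2-link, and its opposite direction has color 3. The same argument with 3-links shows that this opposite direction has color 2. This contradiction proves that $\mu=0$.

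Finally, fix $i$ and join $v$ to $F$ whenever $v$ has label $i$ in $F$. This bipartite graph is a forest: by Lemma 3(ii), a cycle in it would give a nontrivial closed walk without repeated edges in a path of $i$-links. By (8), the weights $\lambda_{vF}$ sum to zero at every node of the forest. Removing leaves one at a time shows that they all vanish. ■

PROPOSITION 6. *For all small $s>0$, the system (3), (4) has a solution $(\alpha(s),\beta(s))$, and this solution converges as $s\to0$.*

*Proof.* By Lemma 5, the linear system (3), (6), (7) has a solution. The modified nonlinear system is smooth in $(\alpha,\beta,s)$. At this solution and $s=0$, the rows of its Jacobian with respect to $(\alpha,\beta)$ are nonzero multiples of the forms in Lemma 5. The Jacobian thus has full row rank, and the implicit function theorem applies. ■

### 3.2. Convexity

From now on, $y^v$ and $t^F$ are given by (2) and Proposition 6.

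LEMMA 7. *For small $s$, any three vertices $v,v',v''$ in clockwise order on a face $F$, possibly $F=Q$, satisfy $\det(y^v,y^{v'},y^{v''})>0$.*

*Proof.* Multiply the $i$th coordinate of each point by $t_i^F$, which preserves the sign of the determinant. We obtain positive vectors $z,z',z''$ with coordinate sum 1. The coordinate $z_i$ has exact order $s^{g_i(v,F)}$, and similarly for $z'$ and $z''$. If the three labels are distinct, the determinant tends to 1 by (P1) and (P2).

Otherwise, permute the vertices and the coordinates cyclically so that $v$ precedes $v'$ in the run of label 1, and $v''$ comes later in that run or lies in another run. By (P2), $z_2=o(z_2')$ and $z_3'=o(z_3)$. Since the coordinate sums equal 1,

$$\det(z,z',z'')=(z_2'-z_2)(z_3''-z_3')+(z_3-z_3')(z_2''-z_2').$$

Therefore

$$\frac{\det(z,z',z'')}{z_2'z_3}=(1-o(1))\frac{z_3''}{z_3}+(1-o(1))\frac{z_2''}{z_2'}-1+o(1).$$

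Both ratios on the right are positive. The first tends to infinity if $v''$ has label 3, and the second does so otherwise. ■

THEOREM 8. *Let $P$ be a 3-polytope, with a number $\rho_v>0$ given for each vertex $v$. There is a combinatorially equivalent polytope $\Pi$ in the open positive orthant whose corresponding vertices satisfy*

$$y_1^vy_2^vy_3^v=\rho_v.$$

*In particular, $\mathcal H$ is universal for $k=3$. Moreover, for the facet $Q$ of Lemma 1 and suitable positive vectors $t^F$,*

$$\Pi=\{y:\ t^F\cdot y\ge1\text{ for all facets }F\ne Q,\quad t^Q\cdot y\le1\}.$$

*Proof.* Take $s$ small. The points $y^v$ are distinct by (P3). Let $K_F$ be the cone generated by the points $y^v$, $v\in F$.

*The inner cones subdivide $K_Q$.* Project from the origin onto the plane $y_1+y_2+y_3=1$. By Lemma 7, each face cycle becomes the boundary of a strictly convex polygon, and all these boundaries have the same orientation. The oriented boundaries of the inner faces add up to that of $Q$. Comparing winding numbers, a point on none of the edges lies in exactly one inner polygon if it is inside the polygon of $Q$, and in none otherwise. Thus the inner cones have disjoint interiors, and their union is $K_Q$.

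*The surface folds correctly along each inner edge.* Let the inner faces $F,F'$ share an edge. The linear form $y\mapsto(t^F-t^{F'})\cdot y$ vanishes at both ends of this edge. Choose $i$ as in (P4), and a vertex $w$ with label $i$ in $F'$. Then $u_i(w)>c_i(F)$, so $t^F\cdot y^w\to\infty$ as $s\to0$, whereas $t^{F'}\cdot y^w=1$. Hence the form is positive on the side of the common wall where $K_{F'}$ lies.

*The surface is globally convex.* Let $F\ne F'$ be any inner faces. Join a generic point of $K_F$ to a generic point $y$ of $K_{F'}$ by a segment. It passes from cone to cone through walls corresponding to inner edges, and $y$ lies strictly beyond each wall crossed. Adding the resulting inequalities gives $t^F\cdot y>t^{F'}\cdot y$. By linearity this holds throughout the interior of $K_{F'}$, and weakly on its boundary.

Let $\psi(y)=\min_{F\ne Q}t^F\cdot y$. For an inner face $F$, the set $\{y\in K_Q:t^F\cdot y=\psi(y)\}$ is convex, contains $K_F$, and meets the interior of no other inner cone. It therefore equals $K_F$. In particular, $\psi(y^v)=1$ for every $v$.

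*Identification of the facets.* Let $\Pi\subset K_Q$ be the convex hull of all the $y^v$. It is three-dimensional, since adjacent inner faces lie in different planes. By concavity, $\psi\ge1$ on $\Pi$. So for each inner face $F$ we have $t^F\cdot y\ge1$ on $\Pi$, with equality exactly on

$$K_F\cap\{y:t^F\cdot y=1\}=\operatorname{conv}\{y^v:v\in F\}.$$

Each $y^v$ can also be written as $\sum_{w\in Q}\gamma_wy^w$ with $\gamma\ge0$. Then

$$1=\psi(y^v)\ge\sum_{w\in Q}\gamma_w=t^Q\cdot y^v.$$

Hence $t^Q\cdot y\le1$ on $\Pi$, with equality exactly on $\operatorname{conv}\{y^w:w\in Q\}$.

Every face of $\Gamma$ thus gives a facet of $\Pi$, with the prescribed vertices in the prescribed cyclic order. Each edge of such a facet is shared with another such facet. Since the adjacency graph of the facets of $\Pi$ is connected, there are no others. The values of the product are given by (3). ■

REMARK 9. The projective map $y\mapsto y/(1+y_1+y_2+y_3)$ preserves the type of any polytope in the positive orthant. Hence the boundary of the compact convex body

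$$\{x\in\mathbb R^3_+:\ 0\le 1-x_1-x_2-x_3\le(x_1x_2x_3)^{1/3}\}$$

is universal. In dimension 3 this replaces the infinite construction of [11] by a semialgebraic one.

### 3.3. Consequences for Multiplicative Programs

The orientations that linear objectives induce on the graph of a 3-polytope are strongly restricted; they were characterized by Mihalisin and Klee [14]. For a product of three linear functions, only acyclicity remains.

COROLLARY 10. *Let $P$ be a 3-polytope.*

(i) *Every acyclic orientation of the graph of $P$ is induced by the function $y_1y_2y_3$ on some realization of $P$ in the open positive orthant.*

(ii) *There is a linear multiplicative program with $k=3$ for which the optimal solutions of $(QCM)$ are exactly the vertices of a realization of $P$.*

(iii) *For some vertex $w$ of $P$ of degree at most 5, finitely many tangent planes of $\mathcal H$ bound a polyhedron containing $T$ whose poset of nonempty faces is that of $P$ with $\{w\}$ deleted. All its vertices lie in the open positive orthant. Any vertex of degree 3 may serve as $w$.*

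*Proof.* (i) Choose the $\rho_v$ according to a topological order of the orientation.

(ii) Apply Theorem 8 with all $\rho_v=1$. Let $G$ be the convex hull of the points $(1/y_1^v,1/y_2^v,1/y_3^v)$, and take $f_0=0$ and $f_i(x)=x_i$. Then

$$\varphi(t)=\min_v\Big(\frac13\sum_{i=1}^3\frac{t_i}{y_i^v}\Big)^3.$$

By the arithmetic-geometric mean inequality, $\varphi\ge1$ on $T$, with equality exactly at the points $y^v$.

(iii) Apply Theorem 8 with all $\rho_v=1$ to the dual of $P$, and let $w$ correspond to $Q$. Each plane $t\cdot y^v=3$ is tangent to $\mathcal H$. The cone

$$\{(t,\tau)\in\mathbb R^4:\ t\cdot y^v\ge3\tau\text{ for all }v\}$$

is a cone over a realization of $P$. Its extreme rays are generated by $(3t^F,1)$ for $F\ne Q$ and by $(-3t^Q,-1)$. Its section at $\tau=1$ is the required polyhedron. ■

## 4. Compact Surfaces of Positive Curvature

The surface $\mathcal H$ is smooth and positively curved. We now show that its unboundedness is essential. The argument is a version of Steinitz's angle count [21] that tolerates bounded distortion of the angles.

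For $n\ge3$, let $B_n$ be obtained from the bipyramid over an $n$-gon by placing a low pyramid on each of its $2n$ facets. It is a simplicial polytope with $3n+2$ vertices.

THEOREM 11. *Let $S\subset\mathbb R^3$. Suppose that there are a map $\nu:S\to\mathbb R^3$ and constants $m,M>0$ such that*

$$\nu(a)\cdot(b-a)\ge m\|b-a\|^2,\qquad\|\nu(a)-\nu(b)\|\le M\|b-a\|\qquad(a,b\in S). \tag{9}$$

*If $B_n$ is inscribable in $S$, then $n\le2(1+M/m)^4$.*

*Proof.* Fix an inscribed realization, and put $L_a=\nu(a)^\perp$ for each vertex $a$. For an edge $ab$, project the inner normals of its two facets orthogonally onto $L_a$. Let $\theta(a,b)$ be the angle between the projections. By (9), $\nu(a)$ lies in the interior of the inner normal cone at $a$. The boundary of this cone therefore projects bijectively onto $L_a$, so

$$0<\theta(a,b)<\pi,\qquad\sum_{b\text{ adjacent to }a}\theta(a,b)=2\pi. \tag{10}$$

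We next compare the two ends of an edge. Put $d=b-a$, and let $\Lambda:L_a\to L_b$ be the projection along $d$:

$$\Lambda x=x-\frac{\nu(b)\cdot x}{\nu(b)\cdot d}\,d.$$

For $x\in L_a$, (9) gives $|\nu(b)\cdot x|\le M\|d\|\|x\|$ and $|\nu(b)\cdot d|\ge m\|d\|^2$. Hence $\|\Lambda\|\le1+M/m$, and the same bound holds for $\Lambda^{-1}$ by symmetry. The condition number of $\Lambda$ is thus at most $\chi=(1+M/m)^2$.

Both facet normals are orthogonal to $d$, so the adjoint of $\Lambda$ maps their projections on $L_b$ to their projections on $L_a$. A linear map of the plane with condition number at most $\chi$ enlarges angles by a factor of at most $\chi$. Applying this to the angle and to its supplement gives, for either order of $a$ and $b$,

$$\theta(a,b)\le\chi\,\theta(b,a),\qquad\pi-\theta(a,b)\le\chi\,\big(\pi-\theta(b,a)\big). \tag{11}$$

Let $z$ be the vertex placed over a facet $pxx'$ of the bipyramid, where $p$ is an apex. Since $z$ has degree 3, (10) gives

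$$\big(\pi-\theta(z,x)\big)+\big(\pi-\theta(z,x')\big)=\theta(z,p).$$

By (11) it follows that

$$2\pi-\theta(x,z)-\theta(x',z)\le\chi^2\,\theta(p,z).$$

Sum over the $2n$ vertices $z$. By (10) at the $n$ equatorial vertices, the left sides total at least $4\pi n-2\pi n$. By (10) at the two apices, the right sides total at most $4\pi\chi^2$. Hence $n\le2\chi^2$. ■

COROLLARY 12. (i) *If a compact convex body in $\mathbb R^3$ has a $C^2$ boundary with everywhere positive Gaussian curvature, then this boundary is not universal.*

(ii) *Suppose that $y_1y_2y_3$ is constant on the vertices of a realization of $B_n$ in the open positive orthant, and that each coordinate varies on it by a factor of at most $R$. Then $n\le2(1+2R^2)^4$. In particular, no bounded part of $\mathcal H$ is universal for $k=3$.*

*Proof.* (i) Let $\nu$ be the inner unit normal, which is Lipschitz. The first inequality of (9) holds for nearby points by Taylor's formula, and for the remaining pairs by strict convexity and compactness.

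(ii) Scale the coordinates so that the polytope lies in $[1,R]^3$, and let $\nu$ be the gradient of $\sum_i\log y_i$. On this box the Hessian of that function has its eigenvalues in $[-1,-R^{-2}]$. The function is constant on the vertices, so they satisfy (9) with $M=1$ and $m=1/(2R^2)$. ■

## 5. More Than Three Factors

For $k\ge4$ universality fails for an algebraic reason. We use a theorem of Below [2] and Dobbins [4, Theorem 2.1]: for every convex polygon with algebraic vertex coordinates, there is a 4-polytope with a 2-face that is projectively equivalent to this polygon in every realization.

PROPOSITION 13. *Let $k\ge4$ and $N\ge1$. There is a $k$-polytope such that every polynomial of degree at most $N$ vanishing at the vertices of one of its realizations vanishes on a whole two-dimensional plane. Consequently, for $k\ge2$, the hyperbola $\mathcal H$ is universal if and only if $k\le3$.*

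*Proof.* Take $\binom{N+2}{2}$ points in convex position in the plane. After a small perturbation they are rational and lie on no curve of degree at most $N$, since lying on such a curve means that a nonzero polynomial in their coordinates vanishes. Projective maps preserve the absence of such a curve.

Apply the cited theorem to this polygon, and take pyramids until the dimension is $k$. A polynomial of degree at most $N$ vanishing at the vertices must vanish on the plane of the distinguished 2-face.

The polynomial $t_1\cdots t_k-1$ vanishes on no line, so $\mathcal H$ is not universal for $k\ge4$. The case $k=2$ is immediate, and $k=3$ is Theorem 8. ■

The hyperbola nevertheless admits, in every dimension $k\ge3$, polytopes that the sphere excludes. A polytope is *stacked* if it arises from a simplex by repeatedly placing a low pyramid on a facet. Gonska and Ziegler [10] proved that a stacked polytope is inscribable in the sphere exactly when the tree of its simplices has maximum degree at most 3. The following proof uses the exponent method of [1] (see also [7]), with the exponents kept on a hyperplane.

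PROPOSITION 14. *For $k\ge3$, every stacked $k$-polytope is inscribable in $\mathcal H$.*

*Proof.* Fix a facet $Q$, and root the tree of simplices at the simplex containing $Q$. The polytope is then obtained from two copies of $Q$ by successive stackings that leave the first copy untouched. Call the other facets inner.

We assign to each vertex a vector $u(v)$ with coordinate sum 1. For each inner facet $F$ we maintain a numbering $v_1,\dots,v_k$ of its vertices and an open box $D(F)=\prod_i(b_i(F),c_i(F))$ such that:

1. $u_i(v_i)=c_i(F)\le1$, and $u_i(v_j)\le b_i(F)$ for $j\ne i$;
2. $D(F)$ meets the hyperplane $\sum_iu_i=1$;
3. the set $\{u:u\le c(F)\}$ contains no $u(v)$ with $v\notin F$ and meets the box of no other inner facet.

Initially the vertices of $Q$ receive the unit vectors, and the second copy of $Q$ receives the box $(0,1)^k$.

To stack on $F$, give the new vertex a vector $\xi\in D(F)$ with coordinate sum 1. For the new facet in which it replaces $v_i$, take the box with side $(b_i(F),\xi_i)$ in coordinate $i$ and sides $(\xi_j,c_j(F))$ in the coordinates $j\ne i$. Condition 1 is clear. The box contains points of sum 1 near $\xi$, which gives condition 2.

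For condition 3, note that $\xi$ and the new boxes lie in $D(F)$, and that the new upper corners are at most $c(F)$. Moreover, $u(v_i)$ and the other new boxes exceed the $i$th new upper corner in coordinate $i$. This completes the induction.

Now put $y_i^v=s^{1/k-u_i(v)}$, so that $y^v\in\mathcal H$, and set $c(Q)=(1,\dots,1)$. Seek the hyperplane through the vertices of a facet $F$ in the form $t^F\cdot y=1$, with $t_i^F=\tau_is^{c_i(F)-1/k}$. The matrix of the linear system for $\tau$ tends to the identity as $s\to0$, so $\tau\to(1,\dots,1)$.

For $v\notin F$, we obtain $t^F\cdot y^v\to\infty$ if $F$ is inner, by condition 3, and $t^F\cdot y^v\to0$ if $F=Q$. For small $s$, all the prescribed simplices are therefore facets of the convex hull. As in Theorem 8, there are no others. ■

The polytopes of Proposition 13 are not simplicial when $N\ge2$. We do not know whether every simplicial $k$-polytope is inscribable in $\mathcal H$ for $k\ge4$.
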